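# Irreversible Expansion Plans for Maximum Flow Problems with a Reverse Convex Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much is lost in the maximum flow problem with a concave production-transportation budget when the budget grows and no factory may reduce its output. Shipments may be rerouted. Suppose that the production cost is separable, vanishes at zero and has elasticity at least $\alpha\in[0,1]$. For two factories in any capacitated network, we construct one increasing sequence of outputs that attains the optimal flow value of every budget $b$ at a cost of at most $2^{1-\alpha}b$. This constant is best possible for each $\alpha$. For any number of factories, the factor $\min\{4,\,1+10(1-\alpha)\}$ suffices. If the costs have $K$ linear pieces in total, then $4\cos^2(\pi/(K+2))$ suffices, and $4-O(K^{-2}\log^2K)$ can be necessary. Without separability, no constant suffices even for two factories.

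**Key words:** Global optimization, reverse convex constraint, maximum flow problem, economy of scale, incremental optimization.

## 1. Introduction

In this paper, we study how the solutions of a budgeted maximum flow problem fit together as the budget increases.

Several factories supply one demand node through a capacitated network. Production costs are concave and nondecreasing, transportation costs are linear, and their sum is limited by a budget. Kuno [9] showed how to maximize the integral flow in polynomial time for one factory and in pseudo-polynomial time for two. The solutions for two nearby budgets can, however, be entirely different: a little more money may make it optimal to close one factory and move all production to the other. An owner who has already installed production capacity cannot recover its cost in this way.

We therefore look for a single *plan* in which no output ever decreases. Its *ratio* is the factor by which a budget must be enlarged for the plan to match the optimal flow value. We prove the following bounds on the best ratio that can be guaranteed. They hold for arbitrary networks, and $\alpha$ is the lower bound on elasticity defined in (2.1).

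| Production cost | Factories | Best guaranteed ratio |
|---|---|---|
| concave, not separable | two | unbounded |
| separable, elasticity $\ge\alpha$ | two | exactly $2^{1-\alpha}$ |
| separable, elasticity $\ge\alpha$ | unrestricted | between $2^{1-\alpha}$ and $\min\{4,1+10(1-\alpha)\}$ |
| separable, $K$ linear pieces | unrestricted | between $4-O(K^{-2}\log^2K)$ and $4\cos^2\frac{\pi}{K+2}$ |

Thus separability, which the algorithm of [9] does not need, is decisive here. For two factories with square-root costs, as in the example of [9], our plan also delivers half of the optimal flow, rounded down, at every budget without any enlargement.

The question belongs to incremental optimization. The closest general result is the doubling framework of Lin, Nagarajan, Rajaraman and Williamson [10]. It gives ratio 4 when any solution can be augmented to match another at no more than the cost of the latter. Together with a known exchange property of flows, it yields the plain bound 4 for our problem, and we claim no novelty for that bound. Chrobak, Kenyon, Noga and Young [2] show that 4 is optimal for the underlying bidding problem. The constant 2 at $\alpha=0$ is familiar from ski rental (see [5]), where the options do not compete for a network. Our contribution is to go below 4 in every network, with the exact dependence on $\alpha$ for two factories and nearly matching bounds for many.

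In Section 2, we formulate the problem. In Section 3, we settle the case of two factories and give a polynomial-time version of the construction with an arbitrarily small loss. Section 4 treats an arbitrary number of factories.

## 2. The Problem with Growing Budget

Let $G$ be a directed graph with $n$ nodes and $m$ arcs. Each arc has a nonnegative real cost and a nonnegative integral capacity of at most $U$. The factories form a set $F=\{1,\dots,k\}$, and $n\notin F$ is the demand node.

For $y\in\mathbf R^k_+$, write $|y|=\sum_i y_i$. Let $\Omega$ be the set of those $y$ for which some flow has supply $y_i$ at each factory $i$, demand $|y|$ at $n$, and is conserved elsewhere. Let $g(y)$ be the least cost of such a flow, and let $v_{\max}=\max\{|y| : y\in\Omega\}\le mU$.

We use the following standard facts (see [1]). The set $\Omega$ and the function $g$ are convex, and $g(0)=0$. An integral $y\in\Omega$ has an integral optimal flow. If $0\le y'\le y\in\Omega$, then $y'\in\Omega$ and $g(y')\le g(y)$, as one sees by reducing the flow on paths.

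Given a concave nondecreasing production cost $f$ with $f(0)=0$, let $h=f+g$. The problem with budget $b\ge0$ is

$$
(\mathrm P_k)\quad\left|\ \begin{array}{ll}\text{maximize}&|y|\\ \text{subject to}&h(y)\le b,\quad y\in\Omega\cap\mathbf Z^k.\end{array}\right.
$$

We denote its optimal value by $v^*(b)$. For an integer $v\in[0,v_{\max}]$, let

$$H(v)=\min\{h(y): y\in\Omega\cap\mathbf Z^k,\ |y|=v\},$$

and call a minimizer *optimal for $v$*. The function $H$ is nondecreasing, and $v^*(b)=\max\{v:H(v)\le b\}$. The *excess* of an integral $y\in\Omega$ is $e(y)=h(y)-H(|y|)$.

A *plan* is a sequence $0=y(0)\le y(1)\le\dots\le y(v_{\max})$ in $\Omega\cap\mathbf Z^k$ with $|y(v)|=v$. It has *ratio* $\rho$ if $h(y(v))\le\rho H(v)$ for all $v$. Equivalently, $h(y(v^*(b)))\le\rho b$ for all $b\ge 0$.

**Lemma 2.1.** *For every $\rho$, there is an instance of $(\mathrm P_2)$, with a nonseparable $f$, that has no plan of ratio $\rho$.*

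Proof: Join factories 1 and 2 to $n$ by arcs of cost zero and capacities 1 and 2, respectively. Let
$$f(y)=y_1+My_2+M^2\min\{y_1,y_2\}.$$
Then $H(1)\le1$ and $H(2)\le2M$. If $y(1)=(0,1)$, the ratio is at least $M$. Otherwise $y(2)=(1,1)$, and the ratio is at least $M/2$. Take $M>2\rho$. □

From now on, we assume that $f(y)=\sum_i f_i(y_i)$, where each $f_i:\mathbf R_+\to\mathbf R_+$ is concave and nondecreasing, $f_i(0)=0$, and

$$f_i(\lambda t)\le\lambda^\alpha f_i(t)\qquad(0\le\lambda\le1,\ t\ge0).\tag{2.1}$$

Here $\alpha\in[0,1]$, and we read $0^\alpha$ as $0$ even for $\alpha=0$. For a positive differentiable cost, (2.1) says that the elasticity $tf_i'(t)/f_i(t)$ is at least $\alpha$. For $\alpha=0$ it imposes no further restriction, so fixed charges are allowed.

Concavity implies $f_i(s+t)\le f_i(s)+f_i(t)$. We will also use the elementary inequalities

$$\theta^\alpha+(1-\theta)^\alpha\le2^{1-\alpha},\qquad 0\le\theta^\alpha-\theta\le2^{1-\alpha}-1\qquad(0\le\theta\le1).\tag{2.2}$$

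When $\alpha>0$, a bound on the ratio gives a guarantee within the original budget.

**Lemma 2.2.** *If $\alpha>0$ and a plan has ratio $\rho\ge1$, then for every $b\ge0$ it delivers $\lfloor\rho^{-1/\alpha}v^*(b)\rfloor$ units at a cost of at most $b$.*

Proof: Let $v$ be this number of units; we may assume $v>0$. Let $z$ be optimal for $v^*(b)$, and put $\lambda=v/v^*(b)$. Then
$$h(\lambda z)\le\lambda^\alpha f(z)+\lambda g(z)\le b/\rho.$$
The flows from $F$ to $n$ of total value $v$ form an integral polytope, on which the total cost is concave. Some vertex therefore costs at most $b/\rho$. Hence $h(y(v))\le\rho H(v)\le b$. □

The next lemma is a form of the $\mathrm M^\natural$-convexity of minimum cost flow functions (see Murota [13]). We include its short proof.

**Lemma 2.3.** *Let $y,z\in\Omega\cap\mathbf Z^k$ and $|y|\le|z|$. There is an integral vector $d$ with $|d|=|z|-|y|$ and $0\le d_i\le\max\{z_i-y_i,0\}$ for all $i$, such that $y+d,\ z-d\in\Omega$ and*

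$$g(y+d)+g(z-d)\le g(y)+g(z).\tag{2.3}$$

Proof: Take integral optimal flows $x$ and $x'$ for $y$ and $z$. Decompose $x'-x$ into unit paths and cycles that agree with its sign on every arc, each path going from a node of positive net supply to one of negative net supply. Exactly $|z|-|y|$ paths end at $n$. Let $d_i$ count those among them that start at $i$.

Add these paths to $x$ and subtract them from $x'$. On each arc, both new flows lie between the two old ones, so both are feasible. The sum of their costs is unchanged. □

## 3. The Plan for Two Factories

Throughout this section, $k=2$. The plan will follow the optimal solutions as closely as its earlier commitments permit.

### 3.1. The cost of an earlier commitment

Suppose that we wish to produce $z$, but factory 1 already produces more than $z_1$ because we followed an earlier solution $z'$. The following lemma bounds the resulting loss. It also holds with the factories interchanged.

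**Lemma 3.1.** *Let $z,z'\in\Omega\cap\mathbf Z^2$ and $|z'|\le|z|$. If $y_1+y_2=|z|$ and $z_1<y_1\le z'_1$, then $y\in\Omega$ and*

$$h(y)\le2^{1-\alpha}h(z)+e(z').$$

Proof: Put $t=z'_1-z_1$ and $\theta=(y_1-z_1)/t\in(0,1]$. Apply Lemma 2.3 to $z'$ and $z$. Since $z'_1>z_1$, we must have $d=(0,|z|-|z'|)$. Thus the points

$$p=z'+d=(z_1+t,\ z_2-t),\qquad u=z-d=(z_1,\ z'_2+t)$$

belong to $\Omega$. In particular, $t\le z_2$ and $y=(1-\theta)z+\theta p\in\Omega$.

Let $A=f_1(z'_1)-f_1(z_1)$ and $\Gamma=g(z')-g(u)$. Since $|u|=|z'|$, we have $h(z')\le h(u)+e(z')$. Consequently,

$$A+\Gamma\le f_2(z'_2+t)-f_2(z'_2)+e(z')\le f_2(t)+e(z').\tag{3.1}$$

We next bound $g(y)$ and $f_1(y_1)$ so that $\Gamma$ and $A$ receive the same coefficient. By (2.3), $g(p)\le g(z)+\Gamma$, and convexity gives $g(y)\le g(z)+\theta\Gamma$. Also $-\Gamma\le g(u)\le g(z)$, because $u\le z$. Hence, by (2.2),

$$g(y)\le g(z)+(\theta^\alpha-\theta)(-\Gamma)+\theta^\alpha\Gamma\le2^{1-\alpha}g(z)+\theta^\alpha\Gamma.\tag{3.2}$$

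Subadditivity, (2.1) and (2.2) give

$$f_1(y_1)\le(1-\theta)^\alpha f_1(z_1)+\theta^\alpha f_1(z'_1)\le2^{1-\alpha}f_1(z_1)+\theta^\alpha A.\tag{3.3}$$

Combining (3.1)–(3.3), we obtain

$$h(y)\le2^{1-\alpha}\bigl(f_1(z_1)+g(z)\bigr)+\theta^\alpha f_2(t)+f_2(z_2-\theta t)+e(z').$$

Finally, put $\tau=t/z_2\in(0,1]$. By (2.1) and (2.2),

$$\theta^\alpha f_2(t)+f_2(z_2-\theta t)\le\bigl((\theta\tau)^\alpha+(1-\theta\tau)^\alpha\bigr)f_2(z_2)\le2^{1-\alpha}f_2(z_2).$$

This proves the assertion. □

### 3.2. Algorithm for constructing a plan

The algorithm receives *targets* $z^1,\dots,z^J\in\Omega\cap\mathbf Z^2$ with increasing totals, and constructs a plan up to the value $|z^J|$.

**Algorithm A.**

*Step 0.* Let $y^0=0$ and $j=1$.

*Step 1.* If $z^j\ge y^{j-1}$, let $y^j=z^j$. Otherwise, exactly one factory $i$ has $y_i^{j-1}>z_i^j$. Let $y_i^j=y_i^{j-1}$, and assign $|z^j|-y_i^j$ units to the other factory.

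*Step 2.* Pass from $y^{j-1}$ to $y^j$ in unit steps, raising factory 1 first. If $j=J$, stop. Otherwise, increase $j$ by one and go to Step 1. □

An output is never raised above that of the current target. Hence, in the second case of Step 1, there is an $l<j$ with $z_i^j<y_i^j\le z_i^l$. Lemma 3.1 shows that all points generated belong to $\Omega$ and that

$$h(y^j)\le2^{1-\alpha}h(z^j)+\max_{l\le j}e(z^l).\tag{3.4}$$

**Theorem 3.2.** *Every instance of $(\mathrm P_2)$ with separable costs satisfying (2.1) has a plan of ratio $2^{1-\alpha}$. If $\alpha>0$, this plan delivers $\lfloor2^{1-1/\alpha}v^*(b)\rfloor$ units within every budget $b$. Neither constant can be improved over this class of instances.*

Proof: Run Algorithm A with $z^v$ optimal for $v=1,\dots,v_{\max}$. The two guarantees follow from (3.4) and Lemma 2.2.

Sharpness is clear for $\alpha=1$. Otherwise, choose $\beta\in(\alpha,1]$ and an integer $N$ with $N^{\beta-\alpha}\ge2$. Join each factory to $n$ by an arc of cost zero and capacity $N^4$. Let

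$$f_1(t)=(t/N^2)^\beta,\qquad f_2(t)=(t/N^2)^\alpha,\qquad\phi=\min\{f_1,f_2\}.$$

Then $H(v)\le\phi(v)$ for $v\le N^4$. We claim that every plan satisfies

$$h(y(v))\ge2^{1-\beta}\phi(v)\quad\text{for some }v\in[N,N^3].\tag{3.5}$$

If $y_2(N)\ge N/2$, this holds at $v=N$, since $f_2(N)\ge2f_1(N)$. If $y_1(N^3)\ge N^3/2$, it holds at $v=N^3$, since $f_1(N^3)\ge2f_2(N^3)$. In the remaining case, $y_1(v)-y_2(v)$ passes from a positive to a negative value in unit steps. At a value of $v$ where it vanishes,
$$h(y(v))=2^{-\beta}f_1(v)+2^{-\alpha}f_2(v)\ge2^{1-\beta}\phi(v).$$
This proves (3.5). Letting $\beta\downarrow\alpha$ shows that no ratio below $2^{1-\alpha}$ can be guaranteed.

Now let $\alpha>0$, and suppose that every instance has a plan delivering $\lfloor\gamma v^*(b)\rfloor$ units within every budget $b$, where $0<\gamma\le1$. Take the instance above with $N\ge1/\gamma$. For $v$ as in (3.5), put $w=\lceil v/\gamma\rceil\le N^4$ and $b=\phi(w)$. Then $\lfloor\gamma v^*(b)\rfloor\ge v$, and hence

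$$2^{1-\beta}\phi(v)\le h(y(v))\le\phi(w)\le(1/\gamma+1/N)^\beta\phi(v).$$

Letting $N\to\infty$ and then $\beta\downarrow\alpha$ gives $\gamma\le2^{1-1/\alpha}$. □

### 3.3. A polynomial-time version

One optimal target can be computed in $O(S(m,n)mU)$ operations and $O(mU)$ evaluations of $f$, where $S(m,n)$ is the time for a shortest path computation [9, Lemma 3.6]. The plan of Theorem 3.2 is therefore available in pseudo-polynomial time. That method enumerates the break points of a minimum cost flow function, of which there can be exponentially many (see [4]). Since errors do not accumulate in (3.4), we can replace the enumeration by the usual rounding of budgets.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $0<b_0\le b_1$ and $0<\varepsilon\le1$. We can compute the points $y^j$ describing an initial part of a plan such that*

$$h(y(v^*(b)))\le(2^{1-\alpha}+16\varepsilon)\,b\qquad\text{for all }b\in[b_0,b_1],$$

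*using $O\bigl(\varepsilon^{-3}\log(2b_1/(\varepsilon b_0))\log(2+mU)\bigr)$ minimum cost flow computations and evaluations of $f_1,f_2$.*

Proof: Fix $B>0$, and consider all nonnegative integers $s_1,s_2$ with $(s_1+s_2)\varepsilon\le1+2\varepsilon$. For each pair, find by bisection the largest integer $t_i\le v_{\max}$ with $f_i(t_i)\le s_i\varepsilon B$. By another bisection, find the largest integral flow with $y\le(t_1,t_2)$ and transportation cost at most $(1+2\varepsilon-(s_1+s_2)\varepsilon)B$.

Let $z(B)$ be the output vector of largest total found. An optimal solution $y^*$ for budget $B$ is admitted by the pair $s_i=\lceil f_i(y_i^*)/(\varepsilon B)\rceil$. Therefore

$$|z(B)|\ge v^*(B),\qquad h(z(B))\le(1+2\varepsilon)B.$$

Compute $z(B_j)$ for $B_j=\varepsilon b_0(1+\varepsilon)^j$, $j=0,1,\dots$, until $B_j\ge b_1$. This takes the stated number of computations. Keep $z(B_0)$ and each later vector whose total exceeds all earlier totals, and give these targets to Algorithm A.

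The first target has excess at most $3\varepsilon b_0$. A later target $z(B_j)$ has total greater than $v^*(B_{j-1})$, so $H(|z(B_j)|)>B_{j-1}\ge(1-\varepsilon)B_j$. Its excess is thus at most $3\varepsilon B_j$.

Given $b\in[b_0,b_1]$, choose $j$ with $b\le B_j\le(1+\varepsilon)b$. Some target computed no later than $z(B_j)$ has total at least $v^*(b)$. By (3.4) and the monotonicity of $h$,

$$h(y(v^*(b)))\le\bigl(2^{1-\alpha}(1+2\varepsilon)+3\varepsilon\bigr)B_j\le(2^{1-\alpha}+16\varepsilon)b.\qquad\square$$

### 3.4. Numerical example

Take the production cost $f(y)=8\sqrt{y_1}+16\sqrt{y_2}$ of [9], so that $\alpha=1/2$. Let the network have arcs $(1,3)$, $(2,3)$ and $(3,4)$, with costs $5$, $0$ and $0$, each of capacity 5. The demand node is 4. With optimal targets, Algorithm A gives the following plan.

| $v$ | target | $H(v)$ | $y(v)$ | $h(y(v))$ | $h(y(v))/H(v)$ |
|---|---|---|---|---|---|
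| 1 | (1, 0) | 13.00 | (1, 0) | 13.00 | 1.000 |
| 2 | (2, 0) | 21.31 | (2, 0) | 21.31 | 1.000 |
| 3 | (0, 3) | 27.71 | (2, 1) | 37.31 | 1.346 |
| 4 | (0, 4) | 32.00 | (2, 2) | 43.94 | 1.373 |
| 5 | (0, 5) | 35.78 | (2, 3) | 49.03 | 1.370 |

The optimal solution closes factory 1 at $v=3$. The plan keeps it open and stays within the factor $\sqrt2$. Algorithm A is optimal in the worst case but not on every instance: here, using only factory 2 gives ratio $16/13$.

## 4. The Plan for Many Factories

We now allow any $k$. As in [2, 10], the plans proceed in stages toward optimal solutions of increasing cost. They use exact values of $H$, so the results of this section concern existence and not polynomial running time.

### 4.1. Weak economy of scale

Let $\mu=\max\{\tau^\alpha-\tau:0\le\tau\le1\}$ for $\alpha>0$, and let $\mu=1$ for $\alpha=0$. Since $\tau^\alpha\le1-\alpha+\alpha\tau$, we have $\mu\le1-\alpha$.

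The next proof rests on the fact that an optimal solution contains a nearly optimal solution for every smaller flow value, with an error proportional to its own cost.

**Lemma 4.1.** *Let $y\in\Omega\cap\mathbf Z^k$ and $|y|=v_0<w\le v_{\max}$. There are integral points $y=y(v_0)\le\dots\le y(w)$ in $\Omega$, with $|y(v)|=v$, such that*

$$e(y(v))\le e(y)+3\mu H(w)\quad(v_0\le v\le w),\qquad e(y(w))\le e(y)+2\mu H(w).$$

Proof: Let $z$ be optimal for $w$, and put $T=H(w)$. Let $\ell_i=f_i(z_i)/z_i$, with $\ell_i=0$ if $z_i=0$. Then $f(z)=\ell\cdot z$, and (2.1) gives

$$f(u)\le\ell\cdot u+\mu T\qquad(0\le u\le z).\tag{4.1}$$

For $0\le v\le w$, define

$$\Lambda(v)=\min\{\ell\cdot u+g(u):u\in\mathbf Z^k,\ 0\le u\le z,\ |u|=v\}.$$

Clearly $\Lambda(w)=T$. We claim that

$$H(v)-\mu T\le\Lambda(v)\le H(v)+\mu T.\tag{4.2}$$

The first inequality follows from (4.1). For the second, let $z'$ be optimal for $v$, and apply Lemma 2.3 to $z'$ and $z$. Then

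$$\ell\cdot z+g(z)=H(w)\le h(z'+d)\le H(v)+f(d)+g(z)-g(z-d).$$

Applying (4.1) to $d$ yields $\ell\cdot(z-d)+g(z-d)\le H(v)+\mu T$, as required.

Suppose that $y(v)$ has been constructed and $v<w$. Let $u$ attain $\Lambda(v+1)$. Lemma 2.3, applied to $y(v)$ and $u$, gives a unit vector $d$ in a coordinate $i$ with $y_i(v)<u_i\le z_i$. Set $y(v+1)=y(v)+d$. By (2.3),

$$\ell_i+g(y(v+1))-g(y(v))\le\ell_i+g(u)-g(u-d)\le\Lambda(v+1)-\Lambda(v).$$

The construction keeps $0\le y(v)-y\le z$. Summing the last inequality, and using subadditivity and (4.1), we get

$$h(y(v))\le h(y)+\Lambda(v)-\Lambda(v_0)+\mu T.$$

Both assertions now follow from (4.2) and $\Lambda(w)=H(w)$. □

**Theorem 4.2.** *For every $k$, each instance of $(\mathrm P_k)$ with separable costs satisfying (2.1) has a plan of ratio $1+10\mu\le1+10(1-\alpha)$.*

Proof: Start at zero and apply Lemma 4.1 repeatedly. In a stage starting at $v_0$, put $B=H(v_0+1)$ and take the largest $w$ with $H(w)\le2B$. The value of $B$ at least doubles between stages, so the values $H(w)$ of all earlier stages sum to at most $2B$. For $v_0<v\le w$, therefore,

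$$e(y(v))\le2\mu\cdot2B+3\mu\cdot2B\le10\mu H(v).\qquad\square$$

Since $2^{1-\alpha}\ge1+(1-\alpha)\ln2$, Theorem 3.2 shows that the linear dependence on $1-\alpha$ cannot be improved.

### 4.2. Piecewise linear costs

We say that $f$ has *$K$ pieces* if, at the integers $1\le t\le v_{\max}$,

$$f_i(t)=\min_{1\le j\le K_i}(a_{ij}+p_{ij}t),\qquad a_{ij},\,p_{ij}\ge0,\qquad\sum_iK_i=K.$$

Every separable cost under consideration has finitely many pieces, since we may take a supporting line at each of these integers.

We use the standard reduction to fixed charges (see [12]). For each piece $(i,j)$, introduce a new factory whose production cost is $a_{ij}$ for any positive output and zero otherwise. Join it to node $i$ by an arc of cost $p_{ij}$ and capacity $v_{\max}$. The old factories become transshipment nodes.

By subadditivity, merging the outputs of the pieces of each $i$ never increases the cost. Conversely, an old output can be assigned to its cheapest piece at equal cost. Thus $H$ is unchanged, and a plan for the new instance gives a plan of the same ratio for the old one. It suffices to treat $K$ factories with fixed charges. We call a factory *open* if its output is positive.

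For an integer $K\ge1$, let $\omega=\pi/(K+2)$ and

$$\rho_K=4\cos^2\omega,\qquad q_j=\frac{2\cos\omega\,\sin j\omega}{\sin(j+1)\omega}\quad(0\le j\le K).$$

The identities $\sin j\omega+\sin(j+2)\omega=2\cos\omega\sin(j+1)\omega$ and $\sin^2(j+1)\omega-\sin j\omega\sin(j+2)\omega=\sin^2\omega$ give

$$0=q_0<q_1<\dots<q_K=\rho_K,\qquad q_1=1,\qquad q_{j+1}=\frac{\rho_K}{\rho_K-q_j}\quad(j<K).\tag{4.3}$$

Recurrences of this kind are familiar from bidding and from search on a line [2, 8]. Put $r_j=\rho_K-q_j$ for $j<K$ and $r_K=1$. By (4.3), every $r_j$ is at least one.

**Algorithm B.**

*Step 0.* Let $y=0$, $v=0$ and $j=0$.

*Step 1.* If $v=v_{\max}$, stop. Otherwise, let $w$ be the largest value with $H(w)\le r_jH(v+1)$, and let $z$ be optimal for $w$.

*Step 2.* Obtain $d$ by applying Lemma 2.3 to $y$ and $z$. Extend the plan from $y$ to $y+d$ in unit steps.

*Step 3.* If a new factory has opened, increase $j$ by one. Replace $y$ by $y+d$ and $v$ by $w$, and go to Step 1. □

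**Theorem 4.3.** *Every instance whose separable concave cost has $K$ pieces has a plan of ratio $\rho_K=4\cos^2(\pi/(K+2))$. In particular, every instance with a separable concave cost has a plan of ratio 4.*

Proof: We apply Algorithm B to the fixed-charge instance. The counter $j$ never exceeds the number of open factories, and it is positive after the first stage. We show by induction that every later stage begins with

$$e(y)\le(q_j-1)B,\qquad\text{where }B=H(v+1).\tag{4.4}$$

This implies $h(y)\le q_jB$, which also holds in the first stage.

By (2.3) and $d\le z$, we always have

$$h(y+d)\le h(y)+H(w).\tag{4.5}$$

If no factory opens, then $f(y+d)=f(y)$, and so

$$h(y+d)-h(y)\le g(z)-g(z-d)\le h(z)-h(z-d)\le H(w)-H(v).\tag{4.6}$$

In this case the excess does not grow, and (4.4) is preserved. If a factory opens and $w<v_{\max}$, then $j<K$ and $H(w+1)>r_jB$. Hence (4.5) and (4.3) give

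$$e(y+d)\le q_jB\le(q_j/r_j)H(w+1)=(q_{j+1}-1)H(w+1).$$

This completes the induction.

It remains to bound the cost within a stage. If $j<K$, then (4.5) gives $h(y+d)\le(q_j+r_j)B=\rho_KB$. If $j=K$, no factory can open, and (4.4) and (4.6) give $h(y+d)\le(q_K-1)B+H(w)\le\rho_KB$. Every point added in the stage costs at most $h(y+d)$, while the optimal cost for its total is at least $B$. □

### 4.3. A nearly matching lower bound

Theorem 4.3 improves on 4 by a term of order $K^{-2}$. We show that the exponent is correct. We adapt the bidding argument to a family of sets that represents many different bids with few factories. The first step is to realize such a family by a network.

Let $T_1,\dots,T_J$ be nonempty subsets of $F$. For $S\subseteq F$, let $\operatorname{lev}(S)$ be the largest $j$ with $T_j\subseteq S$, or zero if there is none.

**Lemma 4.4.** *There are a network with zero arc costs and integers $1\le v_1<\dots<v_J\le v_{\max}$ such that the factories in $S$ can supply $v_j$ units if and only if $\operatorname{lev}(S)\ge j$.*

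Proof: Put $Q=2^{|F|}$. For each nonempty $X\subseteq F$, introduce a node $X$ and an arc $(X,n)$ of capacity $Q^{J-\operatorname{lev}(F\setminus X)}$. Let $W$ be the sum of these capacities. Join each $i\in X$ to node $X$ by an arc of capacity $W$.

The maximum supply from $S$ is $W-\delta(S)$, where $\delta(S)$ is the total capacity of the arcs $(X,n)$ with $X\cap S=\emptyset$. There are fewer than $Q$ such arcs, each of capacity at most $Q^{J-\operatorname{lev}(S)}$. If $S\ne F$, the arc for $X=F\setminus S$ has exactly this capacity. Hence $\delta(S)<Q^{J-j+1}$ if and only if $\operatorname{lev}(S)\ge j$. Take $v_j=W-Q^{J-j+1}+1$, which is positive because $W\ge Q^J$. □

**Theorem 4.5.** *Let $L\ge2$ be an integer and $l=\lceil2\log_2L\rceil$. There is an instance with $(8L+1)(2l+1)$ fixed-charge factories and zero transportation costs in which every plan has ratio greater than $4-41/L^2$. Consequently, $K$ fixed-charge factories can force a ratio of $4-O(K^{-2}\log^2K)$.*

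Proof: We form disjoint groups of factories, one for each $c=(5/4)^p$ with $p=0,\dots,8L$. The group for $c$ contains one factory of charge $c2^{-l}$. For each $t=1,\dots,l$, it also contains a pair of factories with charges $c2^{-t}$ and $\frac54c2^{-t}$.

A *bundle* of this group consists of the single factory and one member of each pair. Write $a(T)$ for the total charge of a set $T$. The bundles of the group have charges

$$c\,(1+\nu\eta),\qquad\nu=0,\dots,2^l-1,\qquad\text{where }\eta=2^{-l-2}.$$

List all bundles as $T_1,\dots,T_J$ in order of increasing charge. They appear group by group, $a(T_1)=1$, and $a(T_{j+1})\le(1+\eta)a(T_j)$. Take the network of Lemma 4.4, so that $H(v_j)\le a(T_j)$.

Suppose that $T$ and $T'$ belong to the same group, $a(T)<a(T')$, and they first differ in pair $t$. Then $a(T\setminus T')\ge c2^{-t}$ and $a(T')-a(T)\le c2^{-t-1}$. Therefore

$$a(T\cup T')\ge3a(T')-2a(T).\tag{4.7}$$

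This also holds when $T=T'$.

Let $\rho=\rho_L$, and let $q_1,\dots,q_L$ be given by (4.3) with $K=L$. Suppose, for a contradiction, that a plan has ratio $\rho/(1+\eta)$. Call $T_j$ *reached* if the set of open factories has level exactly $j$ at some point of the plan. The level never decreases, and $T_J$ is reached.

Number the groups containing reached bundles $1,\dots,N$ in increasing order. Let $s_i$ and $s'_i$ be the charges of the first and last reached bundles in the $i$th of these groups. Put

$$C_i=\sum_{p=1}^{i}(3s'_p-2s_p).$$

Let $i<N$, and let $T_j$ be the bundle of charge $s'_i$. The level first exceeds $j$ at some value $v\le v_{j+1}$. At that point, all previously reached bundles and the bundle of charge $s_{i+1}$ are open. By (4.7),

$$C_i+s_{i+1}\le h(y(v))\le\frac{\rho}{1+\eta}\,a(T_{j+1})\le\rho s'_i.\tag{4.8}$$

In the same way, $s_1\le\rho<4$. Since $s'_i\le\frac54s_i$, it follows that $s'_i\le5^i$ for all $i$. On the other hand, $s'_N\ge(5/4)^{8L}>5^L$. Hence $N>L$.

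Put $\sigma_i=C_i/s'_i$. Since $s_{i+1}\ge s'_i$, inequality (4.8) gives

$$\sigma_i\le\rho-1<3\qquad(1\le i\le L).\tag{4.9}$$

We claim that $\sigma_i\ge q_i$ for these $i$. Clearly $\sigma_1\ge1=q_1$. Suppose that the claim holds for some $i<L$, and write $\Delta=s'_{i+1}-s_{i+1}$. Then

$$\sigma_{i+1}=\frac{C_i+s_{i+1}+3\Delta}{s_{i+1}+\Delta}$$

is a weighted mean of $1+C_i/s_{i+1}$ and 3. Being less than 3, it is at least the former number. Since (4.8) gives $s_{i+1}\le(\rho-\sigma_i)s'_i$, we obtain

$$\sigma_{i+1}\ge1+\frac{C_i}{s_{i+1}}\ge\frac{\rho}{\rho-\sigma_i}\ge q_{i+1}.$$

The claim follows. But then $\sigma_L\ge q_L=\rho$, contrary to (4.9).

Thus every plan has ratio greater than

$$\frac{\rho_L}{1+\eta}\ge4-\frac{4\pi^2}{L^2}-4\eta>4-\frac{41}{L^2}.$$

For large $K$, choose the largest $L$ whose instance has at most $K$ factories, and add isolated factories if necessary. Then $L=\Theta(K/\log K)$, which proves the last assertion. □

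The network in this construction has exponentially many nodes. The lower bound concerns the number of factories, not the size of the network.

## 5. Conclusion

We have shown that the solutions of the maximum flow problem with a separable concave budget can be replaced by a single increasing sequence at a bounded loss. For two factories, the worst-case ratio is exactly $2^{1-\alpha}$, and no network is worse than two direct arcs. For an unrestricted number of factories, it is exactly 4 when $\alpha=0$ and is $1+\Theta(1-\alpha)$ as $\alpha$ tends to one. We have not determined the exact ratio for three factories, or for an unrestricted number when $0<\alpha<1$. The distances from 4 in Theorems 4.3 and 4.5 also differ by a factor of order $\log^2K$.

Other forms of irreversibility in networks have been studied. Hartline and Sharp [7] require arc flows to increase as capacities grow, and Disser, Klimm, Lutz and Weckbecker [3] buy arcs under a growing budget. Goel and Post [6] seek solutions that are good for all concave cost functions rather than for all budgets. For expansion along a forecast demand path with discounted costs, see the survey of Luss [11].
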